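# The Number of Audience Clusters Needed for Targeted Display Advertising

Claude

*Autonomous unpublished manuscript*

Consider a publisher that keeps its ad delivery plan small by grouping $n$ viewer segments into clusters and giving each of its $m$ campaigns one share per cluster. We ask how many clusters it needs. If nothing may be lost, the answer can be exponential in $m$. If each campaign may lose a fraction $\epsilon$ and the segments have equal supply, then $O(\epsilon^{-2}\ln m\ln(n/\epsilon))$ clusters reproduce any plan, simultaneously for delivery and for every concave reach curve common to the segments. This order is optimal, even for delivery alone, when $n\ge m\ge3$, $\epsilon\le 1/64$ and $\epsilon^{-5}\ln m\ln n\le m^{1/10}$. For deterministic supply and one concave target per guaranteed campaign, an algorithm that moves overloaded segments to the next cluster attains this order in as many rounds. We also treat the robust linear program of Shen et al. (2021), with common reach breakpoints and supply deviations of at most half the mean. At a fixed small loss, polylogarithmically many clusters suffice if each spot campaign bids one price. With segment-specific bids, the worst-case number is, up to logarithmic factors, linear in the number of spot campaigns for nominal revenue and quadratic for robust revenue.

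*Key words*: display advertising, ad delivery planning, audience clustering, reach, robust optimization

## 1. Introduction

Advertisers select audiences by combining attributes such as region, age and occupation. Each new attribute multiplies the number of viewer segments, and a delivery plan must divide every segment among the campaigns that target it. Large plans are therefore computed on clusters of segments.

### 1.1. Clustering in Current Planning Methods

Shen et al. (2021) plan guaranteed and spot campaigns together, under robust constraints on delivery and reach. Following Turner (2012), they require a campaign to take the same share of all the segments that it targets within a cluster. They solve an aggregated model, split each cluster in which some segments are over-allocated, and repeat.

Segments in one cluster may be targeted by entirely different campaigns. Clustering is thus more than merging similar segments, and a few clusters can describe many different allocations.

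### 1.2. Limitations of the Current Methods

The splitting procedure is known to stop after finitely many steps, but it could stop with every segment in its own cluster. To our knowledge, it has not been asked whether a good plan with few clusters always exists.

There is reason for doubt. With delivery targets alone, a basic solution needs at most $2m+1$ clusters, because it assigns all but $m$ segments to a single campaign or to none. Reach and robustness, however, reward spreading a campaign over many segments, and $m$ campaigns can produce $2^m$ targeting patterns.

### 1.3. Our Results and Contributions

We make four contributions. Below, $\Lambda$ is the total supply divided by the smallest segment supply, so $\Lambda=n$ for equal supplies.

(1) We show that every plan can be compressed to $O(\epsilon^{-2}\ln m\ln(\Lambda/\epsilon))$ clusters. Every campaign keeps a fraction $1-\epsilon$ of every supply-weighted concave measure of its shares. Without such a loss, $2^{m-1}$ clusters can be necessary.

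(2) We extend compression to the robust model of Shen et al. (2021), under the two assumptions of Section 3.3. The number of clusters is polylogarithmic if each spot campaign bids one price. With segment-specific bids, its dependence on the number of spot campaigns is linear for nominal revenue and quadratic for robust revenue. Both exponents are tight.

(3) We give an algorithm that needs no reference plan, for deterministic supply and one concave target or budget per campaign. It starts from a single cluster and adds at most one cluster per round.

(4) We prove a lower bound of $\Omega(\epsilon^{-2}\ln m\ln n)$ clusters for equal supplies and delivery targets alone, when $n\ge m$ and both $1/\epsilon$ and $\ln n$ are below small powers of $m$. In that range, the bound in (1) is optimal up to a constant, and preserving reach does not increase its order.

Section 2 reviews related work, and Section 3 defines the model. Section 4 treats compression, Section 5 the algorithm, and Section 6 the lower bound. Section 7 concludes. Proofs are in the e-companion, which follows the references.

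## 2. Literature Review

The first stream of related research aggregates allocation problems. Zipkin (1980) bounds the error of a given aggregation of a network, and Turner (2012) uses duality bounds to refine an audience partition. Walsh et al. (2010), Lu and Boutilier (2015), and Peng and Sandholm (2016) refine related abstractions guided by the objective. Kroer et al. (2019) bound the quality of an abstracted market equilibrium by the error in the valuations. These works evaluate or improve a partition. We know of no tight bound among them on the size that a given accuracy requires.

The second stream, which is the closest to our upper bounds, describes allocations by a few prices or weights. Vee et al. (2010) and Bharadwaj et al. (2012) store a constant amount of data per contract and recompute each segment's shares when it is served. Agrawal et al. (2018) obtain a $(1-\epsilon)$-approximate allocation by splitting each segment in proportion to campaign weights, which they adjust for $O(\epsilon^{-2}\ln(m/\epsilon))$ rounds. Grouping segments by the sum of their campaigns' weights turns that allocation into a clustered plan with the same order of clusters. Its guarantee concerns total impressions, so it protects neither individual contracts nor reach. Łącki et al. (2025) sharpen the analysis for sparse graphs. Ahmadian et al. (2021) and Bernstein et al. (2026) balance linear loads in polylogarithmically many distributed rounds.

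We borrow two ideas from Agrawal et al. (2018): regularizing a linear allocation problem, and showing that a load which enters a target window stays there. Raising the prices of overdemanded goods goes back at least to Kelso and Crawford (1982). What we add is the simultaneous preservation of concave and robust measures, together with the lower bounds.

The third stream supplies two proof techniques. Alon et al. (1991) use random neighborhoods of many different sizes to show that one radio transmission serves only a few size classes. Each layer of our hard instance uses this idea. Our treatment of bids uses the vertex argument behind the Shapley–Folkman lemma (Starr 1969).

## 3. Model

### 3.1. Problem Definition

Table 1 lists the notation, which largely follows Shen et al. (2021).

**Table 1** Notation

| Symbol | Description |
|---|---|
| $\mathcal V$ | set of $n$ viewer segments |
| $\mathcal J,\mathcal W$ | sets of guaranteed and spot campaigns |
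| $\mathcal A$ | $\mathcal J\cup\mathcal W$, with $m\ge2$ elements |
| $\mathcal V_j$, $\mathcal A_v$ | segments targeted by $j$, and campaigns targeting $v$ |
| $\mu_v,\hat s_v,N_v$ | mean supply, maximum deviation and population of $v$ |
| $S,\Lambda$ | $\sum_v\mu_v$ and $S/\min_v\mu_v$ |
| $\varphi$ | number of ad slots on a page |
| $e_{vw},B_w$ | bid (for all $\varphi$ slots) and budget of spot campaign $w$ |
| $p_{vj}$ | share of segment $v$ given to campaign $j\in\mathcal A_v$ |

A *plan* is an array $p\ge0$ with $\sum_{j\in\mathcal A_v}p_{vj}\le1$ for all $v$. Its *column* $j$ is $(p_{vj})_{v\in\mathcal V_j}$.

An array is *$K$-clustered* if there are a map $c$ from $\mathcal V$ to a set of at most $K$ clusters and numbers $q_{cj}$ such that
$$p_{vj}=q_{c(v)j}\qquad\text{for all } v\in\mathcal V,\ j\in\mathcal A_v .$$
This is restriction (24) of Shen et al. (2021). The supply constraint must still hold for each segment. Our lower bounds therefore apply to every method that returns a feasible plan of this form.

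### 3.2. Delivery and Reach

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, concave and nondecreasing, with $f(0)=0$. We evaluate a campaign by measures of the form
$$\sum_{v\in\mathcal V_j}\mu_v f(p_{vj}).\tag{1}$$
Delivery corresponds to $f(p)=\varphi p$. The expected reach in a segment with $s\ge1$ visits from $N\ge1$ people is (Shen et al. 2021, Proposition 1)
$$\psi(s,N,p)=N-N\Big[1-\frac{1-(1-p)^\varphi}{N}\Big]^{s}.$$
This is admissible in $p$ when extended as a constant beyond $p=1$. Reach thus has the form (1) when the segments have the same supply and population.

PROPOSITION 1 **(Exact Clustering).** *For every $m\ge2$, there is a feasible instance with $m$ guaranteed campaigns and $2^{m-1}$ segments of equal supply and population in which every plan meeting all delivery and reach targets needs $2^{m-1}$ clusters.*

We therefore allow a relative loss $\epsilon\in(0,1/2]$ from now on.

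### 3.3. The Robust Model

Let $\Theta_j(\Gamma)=\{\zeta\in[-1,0]^{\mathcal V_j}:\sum_v\zeta_v\ge-\Gamma\}$. For given uncertainty budgets, the robust delivery and reach of $j\in\mathcal J$ are
$$\mathsf D_j(p)=\min_{\zeta\in\Theta_j(\Gamma_j^d)}\sum_{v\in\mathcal V_j}\varphi(\mu_v+\hat s_v\zeta_v)p_{vj},\qquad
\mathsf R_j(p)=\min_{\zeta\in\Theta_j(\Gamma_j^r)}\sum_{v\in\mathcal V_j}r_v(\zeta_v,p_{vj}).$$
Here $r_v(\zeta,\cdot)$ is the piecewise linear interpolation on $[0,1]$ of
$$\tfrac{1-\zeta}{2}\,\psi(\mu_v-\hat s_v,N_v,\cdot)+\tfrac{1+\zeta}{2}\,\psi(\mu_v+\hat s_v,N_v,\cdot).$$

The robust revenue with uncertainty budget $\Gamma\ge0$ is
$$\begin{aligned}
\hat\Pi(p)=\max_{\xi,y,z\ge0}\ &-\Gamma\xi+\sum_{w\in\mathcal W}\min\{B_w,\sigma_w\}\\
\text{s.t. }\ &\sigma_w=\sum_{v\in\mathcal V_w}e_{vw}\big[\mu_vy_{vw}+(\mu_v-\hat s_v)z_{vw}\big],\\
&y_{vw}+z_{vw}\le p_{vw},\qquad \hat s_v\sum_{w\in\mathcal W\cap\mathcal A_v} e_{vw}y_{vw}\le\xi .
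\end{aligned}\tag{2}$$
This is (10)–(14) of Shen et al. (2021), with their $x$ written as $\xi$ and their $m_{vw}$ as $e_{vw}\hat s_vy_{vw}$. We call $\sigma_w$ the *spend* of $w$. When $\Gamma=0$, $\hat\Pi$ is the nominal revenue. Their linear program ADP-2 maximizes $\hat\Pi(p)$ over plans with $\mathsf D_j(p)\ge D_j$ and $\mathsf R_j(p)\ge R_j$ for all $j\in\mathcal J$.

The following assumptions are needed only in Section 4.2.

ASSUMPTION 1. *For some $M\ge2$ and all $v$, we have $\hat s_v\le\mu_v/2$, $\ 1\le\mu_v-\hat s_v\le\mu_v+\hat s_v\le M$, and $1\le N_v\le M$.*

ASSUMPTION 2. *All segments use the same interpolation breakpoints.*

## 4. Plan Compression

### 4.1. Compression of an Arbitrary Plan

We call a column $x_j$ an *average* of $p_j$ if $x_j=Pp_j$ for a nonnegative matrix $P$ with $P\mathbf 1=\mathbf 1$ and $\mu^\top P=\mu^\top$. Averaging keeps a campaign's impressions and spreads them more evenly. By Jensen's inequality, it does not decrease any measure (1).

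We allow $d$ constraints per segment because (2) has a second one.

THEOREM 1 **(Compression).** *Let $a_{ij}\ge0$ for $i=1,\dots,d$ and $j\in\mathcal A$, with $a_{1j}>0$. Suppose that $p\ge0$ satisfies*
$$\sum_{j\in\mathcal A_v}a_{ij}p_{vj}\le1\qquad\text{for all } v,i.\tag{3}$$
*Then there are an array $x$, each of whose columns is an average of the corresponding column of $p$, and a $K$-clustered array $q$ satisfying (3), such that $(1-\epsilon)x\le q\le x$ and*
$$K\le\big[1+9\epsilon^{-2}\ln m\,\ln(1+6d\Lambda/\epsilon)\big]^d .$$

Take $d=1$ and $a_{1j}=1$. Since $f((1-\epsilon)x)\ge(1-\epsilon)f(x)$ for admissible $f$, we obtain the following.

COROLLARY 1. *For every plan $p$, there is a plan $q$ with $O(\epsilon^{-2}\ln m\ln(\Lambda/\epsilon))$ clusters such that, for every campaign $j$ and every admissible $f$,*
$$\sum_{v\in\mathcal V_j}\mu_vf(q_{vj})\ge(1-\epsilon)\sum_{v\in\mathcal V_j}\mu_vf(p_{vj}).$$

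REMARK 1. The proof gives each segment a congestion price and clusters the segments by price alone. It does not look for segments with similar targeting. The one plan $q$ serves for all $f$, so the reach curve need not be known.

### 4.2. Compression of the Robust Model

THEOREM 2 **(Robust Compression).** *Suppose that Assumptions 1 and 2 hold. Put $T=\epsilon^{-3}\ln^2M$ and $\kappa=\epsilon^{-2}\ln m\ln(n/\epsilon)$. Let $d=1$ if $\Gamma=0$, and $d=2$ otherwise. For every plan $p$, there is a $K$-clustered plan $q$ with*
$$\hat\Pi(q)\ge(1-\epsilon)\hat\Pi(p),\qquad \mathsf D_j(q)\ge(1-\epsilon)\mathsf D_j(p),\qquad \mathsf R_j(q)\ge(1-\epsilon)\mathsf R_j(p)\quad(j\in\mathcal J),$$
*where*

*(i) $K=O(T\kappa^d)$ if each spot campaign bids one price on all its targeted segments;*

*(ii) $K=O\big(T\kappa\,(|\mathcal W|/\epsilon)^d\big)$ for arbitrary bids and $\mathcal W\neq\emptyset$.*

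REMARK 2. The factor $T$ can be replaced by the number of distinct triples $(\mu_v,\hat s_v,N_v)$. With that choice, the breakpoints may depend on the triple, as they do in Shen et al. (2021). To meet the contracts in full, apply the theorem to a plan for the targets $D_j/(1-\epsilon)$ and $R_j/(1-\epsilon)$, provided that one exists.

The exponent of $|\mathcal W|$ in (ii) cannot be lowered.

PROPOSITION 2 **(Cost of Segment-Specific Bids).** *There are instances with arbitrarily many spot campaigns, no guaranteed campaigns, and $\mu_v=2$, $\hat s_v=1$ for all $v$, in which attaining $98\%$ of the optimal $\hat\Pi$ requires*

*(a) at least $0.98|\mathcal W|$ clusters, with $\Gamma=0$ and $n=|\mathcal W|$;*

*(b) at least $|\mathcal W|^2/250000$ clusters, with $\Gamma=n/4$ and $n=|\mathcal W|^2/4$.*

In (b), robustness rewards earning equal revenue from all segments. Each segment must then mix its own high bidder with its own low bidder, and a cluster can serve only a bounded number of such pairs.

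## 5. Clustering Algorithm

Theorems 1 and 2 start from a given plan. We now construct a clustered plan directly.

### 5.1. Nominal Model

Give each campaign $j\in\mathcal A$ an admissible function $f_j$ and a number $G_j>0$. Write $F_j(p)=\sum_{v\in\mathcal V_j}\mu_vf_j(p_{vj})$. For a guaranteed campaign, $G_j$ is a delivery or reach target. For a spot campaign with one bid $e_w$, take $f_w(p)=e_wp$ and $G_w=B_w$. The model is
$$[\text{NADP}]\qquad \max_{\text{plans }p}\ Z(p)=\sum_{w\in\mathcal W}\min\{G_w,F_w(p)\}\quad\text{s.t.}\quad F_j(p)\ge G_j,\ \ j\in\mathcal J .$$

### 5.2. Solution Procedure

Fix a revenue tolerance $\gamma>0$, and let $\bar B=\sum_{w\in\mathcal W}G_w$. Set
$$\delta=\frac\epsilon5,\qquad \eta=\frac{\delta}{\ln m},\qquad \rho=\exp\frac{\delta\eta}{1+\eta},\qquad \chi_j(z)=\arg\max_{x\ge0}\{zf_j(x)-x^{1+\eta}\}.$$
Let $\bar\lambda_w=S/\gamma$ for $w\in\mathcal W$, and $\bar\lambda_j=S(1+\bar B/\gamma)/(\delta G_j)$ for $j\in\mathcal J$. Start with $c(v)=0$ for all $v$, and repeat the following steps.

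1. **Response.** Put $\pi_v=\rho^{c(v)}$. For each campaign $j$, let $\lambda_j$ be the least $\lambda\in[0,\bar\lambda_j]$ with $\sum_{v\in\mathcal V_j}\mu_vf_j(\chi_j(\lambda/\pi_v))\ge G_j$. If there is none, let $\lambda_j=\bar\lambda_j$. Put $x_{vj}=\chi_j(\lambda_j/\pi_v)$.
2. **Test.** Compute the loads $\ell_v=\sum_{j\in\mathcal A_v}x_{vj}^{1+\eta}$. If all loads are at most $e^{3\delta}$, return $q=e^{-4\delta}x$.
3. **Promotion.** Increase $c(v)$ by one for every segment with $\ell_v>e^{2\delta}$.

Step 1 is a one-dimensional search that needs only the campaign's targeted supply in each cluster. We take these searches to be exact. The rest of a round is one pass over the targeting data.

THEOREM 3 **(Convergence).** *Suppose that NADP is feasible, with optimal value $Z^*$. Put*
$$t^*=25\epsilon^{-2}(1+\ln m)\ln\frac{5\Lambda(1+\bar B/\gamma)}{\epsilon}.$$
*The procedure stops after at most $t^*+1$ promotion steps. It returns a plan $q$ with at most $t^*+2$ clusters such that $F_j(q)\ge(1-\epsilon)G_j$ for all $j\in\mathcal J$ and $Z(q)\ge(1-\epsilon)(Z^*-\gamma)$.*

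REMARK 3. Splitting can double the number of clusters in a round. Promotion adds at most one, because overloaded segments join the next cluster.

## 6. Lower Bound

THEOREM 4 **(Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge m\ge3$, $\epsilon\le1/64$ and*
$$\epsilon^{-5}\ln m\ln n\le m^{1/10}.\tag{4}$$
*Then there is a feasible instance, with at most $m$ guaranteed campaigns, at most $n$ segments of equal deterministic supply, and delivery targets only, in which every plan that gives each campaign a fraction $1-\epsilon$ of its target has at least $c_0\,\epsilon^{-2}\ln m\ln n$ clusters.*

Condition (4) implies $1/\epsilon\le n$, so Corollary 1 gives a matching upper bound.

COROLLARY 2. *In the range of Theorem 4, the worst-case number of clusters needed to reproduce a plan on equal-supply segments within a factor $1-\epsilon$ is*
$$\Theta(\epsilon^{-2}\ln m\ln n).$$
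*This holds whether delivery alone or all measures (1) must be preserved.*

REMARK 4. The instance has on the order of $\epsilon^{-1}\ln n$ layers, and no cluster can serve two layers efficiently. Within a layer, the number of the layer's own campaigns targeting a segment is spread evenly on a logarithmic scale. A cluster can then nearly fill only a fraction $O(\epsilon/\ln m)$ of the layer. Some restriction like (4) is necessary, since $2m+1$ clusters always suffice for delivery alone.

## 7. Conclusions

Once a small loss is allowed, arbitrary targeting and a common reach curve can be handled with polylogarithmically many clusters. We have determined the order of this number for equal supplies in the range (4). Segment-specific bids are what force polynomially many clusters, and robust revenue raises the exponent from one to two.

These are worst-case asymptotic results. The constants are not optimized, we report no experiments, and the bounds in Theorem 2 exceed $n$ at the problem sizes tested by Shen et al. (2021). We do not know whether the factor $T$ or the square in Theorem 2(i) is needed. It also remains open to extend promotion to the full robust model, where a campaign has several constraints.

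---

# E-Companion

## EC.1. Proof of Proposition 1

Take one segment for each $X\subseteq\{1,\dots,m\}$ containing $1$, targeted by the campaigns in $X$. Let $\varphi=1$, and give each segment two visits and population two. The reach of a share $p$ is then $2p-p^2/2$.

Choose $\alpha_j\in(0,1/m)$ so that $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$. Put
$$\beta_X=\frac{1-\sum_{j\in X}\alpha_j}{|X|},\qquad p_{Xj}=\alpha_j+\beta_X .$$
Then $p$ is a plan that uses all the supply. Let the targets be its deliveries and reaches.

Suppose that a plan $q$ meets these targets. Total demand equals total supply, so $q$ has the same row and column sums as $p$. Hence $\sum_{X,j}p_{Xj}(q_{Xj}-p_{Xj})=0$, which gives $\|q\|^2=\|p\|^2+\|q-p\|^2$. Summing the reach constraints gives $\|q\|^2\le\|p\|^2$. Thus $q=p$.

The numbers $\beta_X$ are distinct, so campaign $1$ takes a different share of every segment. No two segments can share a cluster. ∎

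## EC.2. Proof of Theorem 1

Put $\delta=\epsilon/3$ and $\eta=\delta/\ln m$. For at most $m$ nonnegative numbers $y_j$, Hölder's inequality gives
$$\sum_jy_j\le m^{\eta/(1+\eta)}\Big(\sum_jy_j^{1+\eta}\Big)^{1/(1+\eta)}\le e^{\delta}\max\Big\{1,\sum_jy_j^{1+\eta}\Big\}.\tag{EC.1}$$

Define
$$\ell_{vi}(x)=\sum_{j\in\mathcal A_v}(a_{ij}x_{vj})^{1+\eta},\qquad \Psi(\ell)=\ell+d\Lambda\delta^{-2}(\ell-1)_+^2 .$$
Let $x$ minimize $\sum_{v,i}\mu_v\Psi(\ell_{vi}(x))$ over the compact set of arrays whose columns are averages of those of $p$.

**Prices.** By (3), $\ell_{vi}(p)\le1$, so the minimum is at most $dS$. Each term therefore satisfies $\mu_v\,d\Lambda\delta^{-2}(\ell_{vi}(x)-1)_+^2\le dS$. Since $\mu_v\Lambda\ge S$, we get
$$\ell_{vi}(x)\le1+\delta,\qquad 1\le\pi_{vi}:=\Psi'(\ell_{vi}(x))\le1+2d\Lambda/\delta .$$
Cluster the segments by the vector $\big(\lfloor\ln\pi_{vi}/(\eta\delta)\rfloor\big)_{i\le d}$. This gives the stated bound on $K$.

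**Shares within a cluster.** Put $C_{vj}=\sum_i\pi_{vi}a_{ij}^{1+\eta}>0$. The derivative of the objective with respect to $x_{vj}$ is $(1+\eta)\mu_vC_{vj}x_{vj}^\eta$.

Suppose that $u,v\in\mathcal V_j$ and $x_{uj}>x_{vj}$. For small $t>0$, replacing these entries by $x_{uj}-t/\mu_u$ and $x_{vj}+t/\mu_v$ is an averaging operation. An average of an average is an average, so this change is feasible. Optimality gives
$$C_{uj}x_{uj}^\eta\le C_{vj}x_{vj}^\eta .$$
If $u$ and $v$ lie in one cluster, then $C_{vj}\le e^{\eta\delta}C_{uj}$, and so $x_{uj}\le e^\delta x_{vj}$.

**The clustered array.** Let $q_{cj}$ be $e^{-2\delta}$ times the least $x_{vj}$ over the segments of cluster $c$ that $j$ targets. Then $e^{-3\delta}x\le q\le e^{-2\delta}x$, and $e^{-3\delta}\ge1-\epsilon$. By (EC.1),
$$\sum_{j\in\mathcal A_v}a_{ij}q_{c(v)j}\le e^{-2\delta}e^{\delta}(1+\delta)\le1 .\qquad∎$$

## EC.3. Proof of Theorem 2

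Put $\delta=\epsilon/7$. The function $\hat\Pi$ is nondecreasing. Scaling $(\xi,y,z)$ shows that $\hat\Pi(\alpha p)\ge\alpha\hat\Pi(p)$ for $\alpha\in[0,1]$.

Let $(\xi,y,z)$ be optimal in (2), and write $H=\sum_w\min\{B_w,\sigma_w\}$. The solution $\xi=0$, $y=0$, $z=p$ has spends at least $\sigma_w/2$, because $\hat s_v\le\mu_v/2$. Thus $H\le2\hat\Pi(p)$. Consequently:

(∗) Any solution with the same $\xi$ and spends at least $(1-\delta)\sigma_w$ has value at least $\hat\Pi(p)-\delta H\ge(1-2\delta)\hat\Pi(p)$.

**Step 1: Rounding the data.** Put two segments in the same *class* if each of $\mu-\hat s$, $\mu+\hat s$ and $N$ lies in the same interval $[e^{i\delta},e^{(i+1)\delta})$ for both. Since $\mu+\hat s\le3(\mu-\hat s)$, there are $O(T)$ classes. Give all members of a class the triple of one member.

We claim that, for every plan, each of $\mathsf D_j$, $\mathsf R_j$ and $\hat\Pi$ in either instance is at least $1-2\delta$ times its value in the other.

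- For $\mathsf D_j$, each $\mu+\hat s\zeta$ is a convex combination of $\mu\pm\hat s$. It changes by a factor of at most $e^\delta$.
- For $\mathsf R_j$, the function $\psi$ is nondecreasing in $s$ and $\psi/s$ is nonincreasing. The same holds in $N$, because $\psi=Ng(1/N)$ for a concave nondecreasing $g$ with $g(0)=0$. Thus $\psi$ changes by a factor of at most $e^{2\delta}$. By Assumption 2, so does $r_v$.
- For $\hat\Pi$, denote the other instance's data by primes. Take $y'=y\min\{1,\hat s/\hat s'\}$, with $y'=y$ if $\hat s'=0$, and $z'=y+z-y'$. The same $\xi$ is feasible. Moreover,
$$\mu'y'+(\mu'-\hat s')z'=\min\{\mu',\mu'-\hat s'+\hat s\}\,y+(\mu'-\hat s')z\ge e^{-\delta}[\mu y+(\mu-\hat s)z].$$
Now apply (∗).

Since $(1-2\delta)^2(1-3\delta)\ge1-\epsilon$, it suffices to compress in the rounded instance with loss $3\delta$. For Remark 2, skip this step and let the classes be the distinct triples.

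**Step 2: Averaging within classes.** In the rounded instance, $\mathsf D_j$ and $\mathsf R_j$ are concave nondecreasing functions of column $j$ that vanish at zero. They are invariant under permutations of $\mathcal V_j$ that preserve the classes.

Within a class the supplies are equal, so averaging matrices are doubly stochastic. By Birkhoff's theorem, they are convex combinations of permutations. Averaging within classes therefore does not decrease $\mathsf D_j$ or $\mathsf R_j$. Scaling by $\alpha\in[0,1]$ retains at least a fraction $\alpha$ of each.

**Step 3: Proof of (i).** Let $(\xi,y,z)$ be optimal in (2). In each class, apply Theorem 1 with loss $\delta$ to the guaranteed columns of $p$ and the columns of $y$ and $z$. There are at most $2m$ columns, and $\Lambda\le n$ within the class.

The first constraint has all coefficients equal to one. If $\Gamma>0$ and $\xi>0$, the second has coefficient $\hat se_w/\xi$ on the $y$-column of $w$ and zero on the other columns. No second constraint is needed in the remaining cases. If $\Gamma=0$, then $\xi$ can be increased at no cost. If $\xi=0$, every $y$-column with $\hat se_w>0$ is zero and stays zero.

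Give spot campaign $w$ the sum of its two new columns. The result is a plan with $O(T\kappa^d)$ clusters. Averaging preserves each column's sum within a class, so each spend keeps a fraction $1-\delta$. Step 2 and (∗) finish the proof.

**Step 4: Proof of (ii).** Fix the guaranteed shares and an optimal $\xi$. Let $Q_v$ be the polytope of vectors $(y_v,z_v)\ge0$ satisfying
$$\sum_w(y_{vw}+z_{vw})\le1-\sum_{j\in\mathcal J\cap\mathcal A_v}p_{vj},\qquad \hat s_v\sum_we_{vw}y_{vw}\le\xi .$$
Omit the second inequality if $\Gamma=0$. A vertex of $Q_v$ has at most $d$ nonzero coordinates.

Choose a vertex $(y,z)$ of the polytope of points in $\prod_vQ_v$ that have the same spends as the optimal solution. At most $|\mathcal W|$ of its blocks fail to be vertices of their $Q_v$. Otherwise, $|\mathcal W|+1$ blocks could each move both ways along some direction. A nontrivial combination of these directions would preserve all $|\mathcal W|$ spends, which is impossible at a vertex.

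Replace the spot shares by $y+z$. This does not decrease $\hat\Pi$. Give each of the exceptional segments its own cluster.

For every other segment, round its at most $d$ positive spot shares up to multiples of $\delta$. Group these segments by class and by rounded vector $\bar p_v\in\mathbb R^{\mathcal W}$, with zeros for campaigns that do not target $v$. There are $O(T)\cdot(1+|\mathcal W|\lceil1/\delta\rceil)^d$ groups.

Within a group, $u=1+2\delta-\sum_w\bar p_{vw}$ is a constant that exceeds each segment's total guaranteed share. Apply Theorem 1 to the group's guaranteed columns, with loss $\delta$ and a single constraint with coefficients $1/u$. Finally, divide all shares by $1+2\delta$.

The result is a plan with the stated number of clusters. By Step 2 and the monotonicity and scaling of $\hat\Pi$, every measure keeps a fraction $(1-\delta)/(1+2\delta)\ge1-3\delta$. ∎

## EC.4. Proof of Proposition 2

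In both instances, every campaign targets every segment. All segments in a cluster therefore have the same share vector.

**(a)** Each campaign bids one on its own segment and zero elsewhere, and has budget two. The optimum is $2|\mathcal W|$. A cluster earns at most $2$, because its shares sum to at most one.

**(b)** Take $k$ high bidders $a$ with budget $3k$ each, and $k$ low bidders $b$ with budget $2k$ each. For each pair $(a,b)$, take a segment on which $a$ bids $3$, $b$ bids $1$, and all others bid zero. Let $\Gamma=k^2/4$. The solution $y_{va}=y_{vb}=1/2$, $\xi=2$ has value $4k^2-k^2/2=3.5k^2$.

Now take any plan and any feasible $(\xi,y,z)$. Put $\alpha=2/(3+\xi)\le2/3$. For each high bidder,
$$\min\{3k,\sigma_a\}\le3k(1-\alpha)+\alpha\sigma_a .$$
On segment $v=(a,b)$, the spend of $a$ is $3(y_{va}+z_{va})+3y_{va}\le\min\{3+\xi,\,6p_{va}\}$. After multiplication by $\alpha$, it is at most $\min\{2,4p_{va}\}$. The spend of $b$ is at most $2p_{vb}\le2$.

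Call $v$ *mixed* if both $p_{va}$ and $p_{vb}$ are at least $1/100$. The two terms above sum to at most $4$ on a mixed segment and at most $2.04$ on any other. If a fraction $\omega$ of the segments is mixed, the value divided by $k^2$ is at most
$$3-\frac{6}{3+\xi}-\frac\xi4+2.04+2\omega\le5.79-\sqrt6+2\omega<3.35+2\omega .$$
The first inequality uses $6/(3+\xi)+(3+\xi)/4\ge\sqrt6$. Reaching $0.98\times3.5=3.43$ thus requires $\omega\ge0.04$.

A cluster has at most $100$ shares of size at least $1/100$, so it contains at most $50\times50$ mixed segments. Hence $K\ge0.04k^2/2500=|\mathcal W|^2/250000$. ∎

## EC.5. Proof of Theorem 3

**Step 1: Effect of a promotion.** The maximizer $\chi_j(z)$ is unique, continuous and nondecreasing in $z$, with $\chi_j(0)=0$. Suppose that $x'=\chi_j(\rho z)>x=\chi_j(z)$. The one-sided optimality conditions and concavity give
$$(1+\eta)x'^{\,\eta}\le\rho z\,f'_{j,-}(x')\le\rho z\,f'_{j,+}(x)\le\rho(1+\eta)x^\eta .$$
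Thus $\chi_j(z)\le\chi_j(\rho z)\le\rho^{1/\eta}\chi_j(z)$ for all $z\ge0$.

A promotion changes the prices from $\pi$ to $\pi'$, with $\pi\le\pi'\le\rho\pi$. Any $\lambda$ that reaches $G_j$ at $\pi'$ also does so at $\pi$. If $\lambda$ reaches $G_j$ at $\pi$, then $\rho\lambda$ does so at $\pi'$. Taking the cap $\bar\lambda_j$ into account, we get $\lambda_j\le\lambda_j'\le\rho\lambda_j$.

The ratio $\lambda_j/\pi_v$ is therefore multiplied by a factor in $[1/\rho,1]$ if $v$ is promoted, and in $[1,\rho]$ otherwise. Since $\rho^{(1+\eta)/\eta}=e^\delta$,
$$\ell_v'\in[e^{-\delta}\ell_v,\ell_v]\ \text{ if $v$ is promoted},\qquad \ell_v'\in[\ell_v,e^{\delta}\ell_v]\ \text{ otherwise}.$$

**Step 2: Invariants.** After $t$ promotion steps and the following response:

(I1) if $c(v)>0$, then $\ell_v\ge e^\delta$;

(I2) if $c(v)<t$, then $\ell_v\le e^{3\delta}$.

Both are vacuous for $t=0$, and we argue by induction.

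A segment that has just been promoted had load above $e^{2\delta}$, so its load is still above $e^\delta$. The load of any other segment has not fallen. This proves (I1).

A segment that has not just been promoted had load at most $e^{2\delta}$, so its load is now at most $e^{3\delta}$. A promoted segment with $c(v)<t$ was previously in a cluster below $t-1$. Its load was at most $e^{3\delta}$ and has not risen. This proves (I2).

**Step 3: Comparison with an optimal plan.** Put $U_j(y)=\bar\lambda_j\min\{G_j,F_j(y)\}$. For all $y$,
$$U_j(y)\le\lambda_jF_j(y)+(\bar\lambda_j-\lambda_j)G_j .$$
Equality holds at $y=x$. Indeed, either $F_j(x)=G_j$ by continuity, or $\lambda_j=\bar\lambda_j$ and $F_j(x)<G_j$.

By the definition of $\chi_j$, column $j$ of $x$ maximizes $\lambda_jF_j(y)-\sum_v\mu_v\pi_vy_{vj}^{1+\eta}$. Hence, for an optimal plan $p$,
$$U_j(x)-U_j(p)\ge\sum_{v\in\mathcal V_j}\mu_v\pi_v\big(x_{vj}^{1+\eta}-p_{vj}^{1+\eta}\big).$$
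Sum over $j$, and use $\sum_jp_{vj}^{1+\eta}\le1$ and (I1). This gives
$$\frac S\gamma\big(Z(x)-Z^*\big)-\sum_{j\in\mathcal J}\bar\lambda_j\big(G_j-F_j(x)\big)_+\ \ge\ \sum_v\mu_v\pi_v(\ell_v-1)\ \ge\ \delta\sum_{v:\,c(v)>0}\mu_v\pi_v-S .$$
Since $Z(x)-Z^*\le\bar B$, the following hold in every round:
$$Z(x)\ge Z^*-\gamma,\qquad F_j(x)\ge(1-\delta)G_j\ \ (j\in\mathcal J),\qquad \rho^{c(v)}\le\Lambda(1+\bar B/\gamma)/\delta .$$

**Step 4: Termination.** We have $1/\ln\rho=(\ln m+\delta)/\delta^2$, so the last inequality gives $c(v)\le t^*$. If the test fails after $t$ promotion steps, then (I2) gives a segment with $c(v)=t$. Hence $t\le t^*$, which proves the bounds on steps and clusters.

At termination, (EC.1) gives $\sum_jx_{vj}\le e^{4\delta}$, so $q$ is a plan. By concavity, $F_j(q)\ge e^{-4\delta}F_j(x)$ and $Z(q)\ge e^{-4\delta}Z(x)$. Finally, $e^{-4\delta}(1-\delta)\ge1-\epsilon$. ∎

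## EC.6. Proof of Theorem 4

Let $k\ge64$ be prime. Let $\mathcal F$ be the multiset of arithmetic progressions
$$X=\{a+bi:0\le i<l\}\subseteq\mathbb Z_k,\qquad a\in\mathbb Z_k,\quad b\in\mathbb Z_k\setminus\{0\},\quad \sqrt k\le l\le k,$$
where each triple $(a,b,l)$ is taken $\lceil k/l\rceil$ times. Then $|\mathcal F|\le k^4$. Write $y(X)=\sum_{j\in X}y_j$.

Put $\delta=16\epsilon\le1/4$ and $\tau=\delta^2$. Call $y\in\mathbb R_+^k$ *flat* if all its entries are at most $\tau$. Call it *crowded* if at least $2\sqrt k/\tau$ of its entries exceed $\tau$.

LEMMA EC.1. *Let $X$ be uniform in $\mathcal F$, and let $I\subseteq[1/2,1]$ be an interval of length at most $\delta$. If $y$ is flat or crowded, then $\mathbb P(y(X)\in I)\le96\delta/\ln k$.*

*Proof.* We have $\sum_l\lceil k/l\rceil\ge k\ln(\sqrt k/2)\ge(k/3)\ln k$ and $\lceil k/l\rceil\le2k/l$. Length $l$ therefore has probability at most $6/(l\ln k)$. Writing $\mathbb P_l$ for probability given $l$, it suffices to show that
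$$\sum_l\frac1l\,\mathbb P_l(y(X)\in I)\le16\delta.\tag{EC.2}$$

The maps $i\mapsto a+bi$ send any two distinct points to a uniformly random pair of distinct points. Given $l$, each point thus lies in $X$ with probability $l/k$, and each pair with probability $l(l-1)/(k(k-1))\le(l/k)^2$. For any $y\ge0$, the sum $y(X)$ consequently has mean $(l/k)\sum_jy_j$ and variance at most $(l/k)\sum_jy_j^2$.

*Flat case.* Put $\Delta=\frac1k\sum_jy_j\le\tau$. We may assume $\Delta>0$. Given $l$, the mean is $l\Delta$ and the variance is at most $\tau l\Delta$.

At most $3\delta/\Delta+1$ lengths have $l\Delta$ within distance $\delta$ of $I$. Each has $l\Delta\ge1/4$, so $1/l\le4\Delta$. These lengths contribute at most $12\delta+4\tau\le13\delta$ to (EC.2).

By Chebyshev's inequality, any other length contributes at most $\tau\Delta/\operatorname{dist}(l\Delta,I)^2$. Their total is at most
$$2\sum_{i\ge0}\frac{\tau\Delta}{(\delta+i\Delta)^2}\le2\Big(\frac{\tau\Delta}{\delta^2}+\frac\tau\delta\Big)=2\Delta+2\delta\le3\delta .$$

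*Crowded case.* Let $Y=\{j:y_j>\tau\}$. Given $l$, the count $|X\cap Y|$ has mean $\nu\ge2l/(\tau\sqrt k)\ge2/\tau$ and variance at most $\nu$. The event $y(X)\le1$ forces $|X\cap Y|\le1/\tau\le\nu/2$. Its probability is therefore at most $4/\nu\le2\tau\sqrt k/l$. Since $\sum_{l\ge\sqrt k}l^{-2}\le2/\sqrt k$, the sum in (EC.2) is at most $4\tau\le\delta$. ∎

**Step 1: The instance.** Let $h=\lfloor1/(64\epsilon)\rfloor\ge1/(128\epsilon)$, and let $L\ge1$ be an integer. Take layers $t=1,\dots,Lh$, divided into $L$ consecutive blocks of $h$ layers.

Layer $t$ in block $i$ has a set $\mathcal J^t$ of $k$ campaigns, identified with $\mathbb Z_k$. It has $n_t=2^i|\mathcal F|$ segments of unit supply, namely $2^i$ for each member of $\mathcal F$. A segment of layer $t$ with progression $X$ is targeted by the campaigns in $X\subseteq\mathcal J^t$ and by all campaigns of later layers. Let $\varphi=1$, and let each campaign in $\mathcal J^t$ demand $n_t/k$.

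Dividing each segment equally among the campaigns of its progression meets all demands, because $\mathcal F$ is invariant under translation.

Suppose that a $K$-clustered plan delivers a fraction $1-\epsilon$ of every demand. We show that
$$K\ge\min\Big\{128\epsilon^3\sqrt k,\ \frac{L\ln k}{4\cdot10^5\,\epsilon^2}\Big\}.\tag{EC.3}$$
Assume that $K\le128\epsilon^3\sqrt k=\epsilon\tau\sqrt k/2$. Write $q_c^t=(q_{cj})_{j\in\mathcal J^t}$, with $q_{cj}=0$ if $j$ targets no segment of $c$.

**Step 2: Removing large shares.** Whenever $q_c^t$ is not crowded, set its entries above $\tau$ to zero. Every $q_c^t$ is now flat or crowded. In each layer, this affects at most $2K\sqrt k/\tau\le\epsilon k$ campaigns. The campaigns of layer $t$ therefore still receive at least $(1-2\epsilon)n_t$ in total.

**Step 3: Half of the segments are used efficiently.** For a segment $v$ in layer $t$ and cluster $c$, with progression $X$, define
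$$o_v=q_c^t(X),\qquad g_v=\sum_{t'>t}q_c^{t'}(\mathbb Z_k),\qquad u_v=1-o_v-g_v\ge0 .$$
These are its shares given to its own layer, given to later layers, and left unused.

The campaigns of layers $1,\dots,t$ can be served only by segments of these layers. The supply that these segments leave unused or give to layers after $t$ is thus at most
$$2\epsilon(n_1+\dots+n_t)\le4\epsilon hn_t .$$

It follows that $g_v$ averages at most $4\epsilon h\le1/16$ over each layer. Taking $t$ to be the last layer of a block shows that $u_v$ averages at most $4\epsilon=\delta/4$ over the block, which has $hn_t$ segments.

Call $v$ *efficient* if $g_v<1/4$ and $u_v<\delta$. By Markov's inequality, at least half of each block is efficient. The layers in a block have equal size, so
$$\sum_t(\text{fraction of layer $t$ that is efficient})\ge Lh/2.\tag{EC.4}$$

**Step 4: Each cluster contributes little.** An efficient segment has $o_v>1/2$. If cluster $c$ has an efficient segment in layer $t$, then $q_c^t(\mathbb Z_k)>1/2$. Every segment of $c$ in an earlier layer then has $g_v>1/2$ and is not efficient. Hence all efficient segments of $c$ lie in one layer $t$.

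These segments share one value $g_v=g<1/4$. Their progressions satisfy
$$q_c^t(X)\in[1-g-\delta,\,1-g]\subseteq[1/2,1].$$
By Lemma EC.1, they form at most a fraction $96\delta/\ln k$ of the layer. Together with (EC.4), this gives
$$K\ge\frac{Lh\ln k}{192\,\delta}\ge\frac{L\ln k}{393216\,\epsilon^2},$$
which proves (EC.3).

**Step 5: Choice of parameters.** Condition (4) gives $1/\epsilon\le m^{1/50}$, and hence $m\ge64^{50}$. By Bertrand's postulate, there is a prime $k\in[m^{1/5}/2,\,m^{1/5}]$. Put $L=\lfloor\frac16\log_2n\rfloor$.

The instance has $Lhk\le\epsilon^{-1}m^{1/5}\ln n\le m$ campaigns. Its number of segments is at most
$$2^{L+1}hk^4\le n^{1/6}\,m^{1/50}\,m^{4/5}\le n .$$

By (4), the first term in (EC.3) is at least $64\epsilon^3m^{1/10}\ge64\,\epsilon^{-2}\ln m\ln n$. Since $L\ge\frac1{12}\ln n$ and $\ln k\ge\frac16\ln m$, the second term is at least $c_0\,\epsilon^{-2}\ln m\ln n$ with $c_0=3\cdot10^{-8}$. ∎
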